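# Shortest Expected Delay under arbitrary traffic: a cube-root law for heterogeneous load balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a load balancing system with $N$ exponential servers whose rates lie in a fixed range. The arrival times are arbitrary, and the dispatcher knows the rates only up to a relative error $\varepsilon$. We compare its expected total delay with that of the best dispatcher that knows both the rates and the arrival times. For identical servers, Join-the-Shortest-Queue achieves ratio one. We prove that for heterogeneous servers the best possible ratio on $n\ge N^3$ customers is of order
$$(N+\varepsilon^4n)^{1/3},$$
and that Shortest Expected Delay (SED), run with the estimated rates, attains it. Thus SED is worst-case optimal up to a constant factor among all online policies, including policies that learn. No policy has a ratio bounded in $N$, even with exact rates. Finally, about $\sqrt{n/N}$ advance samples per server are necessary, and up to a logarithm sufficient, to match the guarantee for exact rates.

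## 1 Introduction

Data centers and contact centers spread their work over servers of unequal speed. The dispatcher usually has only estimates of these speeds, and demand comes in bursts that it cannot foresee. This paper determines how much delay these two kinds of uncertainty can cost.

We consider $N$ exponential servers, each with its own queue. Every customer must be assigned to a queue on arrival and cannot be moved afterwards. We make no assumption on the arrival times.

**The SED policy.** For identical servers, Join-the-Shortest-Queue (JSQ) minimizes the expected total delay for every arrival process [2, 3]. Knowledge of future arrivals then has no value. For heterogeneous servers the usual substitute is SED, which selects a server minimizing $(q_i+1)/\mu_i$, where $q_i$ is the queue length and $\mu_i$ the service rate. Its main theoretical support is asymptotic optimality in heavy traffic [4].

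Van Kempen, Sanders, Sloothaak and Wolf [1] take SED as the target of a learning problem. For two servers with rational rates and Poisson arrivals, their algorithm deviates from SED a finite expected number of times. They also observe that any fixed error in the ratio of the rates changes the decision on an infinite wedge of states.

**Main objective and challenges.** The regret in [1] counts decisions, whereas the purpose of routing is to reduce delay. This leaves two questions. Is SED the right target? And how much delay does an estimation error cause? We answer both in the worst case over arrival patterns, which is the setting of the optimality theorem for JSQ.

The difficulty is that lost capacity has a lasting effect. A policy that lets servers idle too early falls behind, and a nearly critical stream of arrivals then keeps it behind. Competitive analysis often removes this effect by giving the policy faster servers. We compare policies on the same servers.

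**The cube-root law.** The following heuristic explains the exponent. A batch of about $NL$ customers takes time of order $L$ to clear, and the emptying time of each queue fluctuates by $\sqrt L$. When the rates differ, the best split of the batch depends on when the next batch arrives. An online policy therefore falls behind by order $N\sqrt L$ customers.

Random service times limit how long this deficit lasts. A system that holds $O(N)$ customers must leave capacity of order one unused, so the deficit disappears after time of order $N\sqrt L$. The deficit thus costs $N^2L$, while an informed policy pays $NL^2+N^2\sqrt L$ in total. The ratio is largest at $L=N^{2/3}$, where it is of order $N^{1/3}$.

### 1.1 Contributions

We determine the optimal ratio up to a constant that depends only on the range of the rates (Theorem 1). This has four consequences.

- SED with exact rates is within a factor $O(N^{1/3})$ of optimal on every arrival sequence (Theorem 2).
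- No online policy improves on this order once the rates have non-vanishing variance (Theorem 3). Two speeds suffice.
- For a fixed system, SED has a bounded ratio if and only if its estimates are exactly proportional to the true rates. Otherwise the ratio grows as $n^{1/3}$ (Corollary 1).
- The number of service samples needed to match the guarantee for exact rates is $\sqrt{n/N}$ per server, up to a factor $\log N$ (Corollary 2).

### 1.2 Outline

Section 2 describes the model and Section 3 states the results. Section 4 analyzes SED with estimated rates. Sections 5 and 6 prove the upper and lower bounds. Section 7 discusses related work and Section 8 concludes. The longer proofs are in Appendix A.

## 2 System description

### 2.1 Load balancing with arbitrary arrivals

Fix $K>1$. Server $i\in\{1,\dots,N\}$ serves its queue in order of arrival, with independent exponential service times of rate $\mu_i\in[1,K]$. Up to the unit of time, this is the bounded-range assumption of [1]. Let $\Lambda=\sum_i\mu_i$. The letters $c$ and $C$ denote positive constants that depend only on $K$, unless stated otherwise, and may change from line to line.

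An *arrival sequence* $a$ is a deterministic list $0\le a_1\le\dots\le a_n$. Simultaneous arrivals form a *batch* and are routed one at a time. The system starts empty. Let $Q_i(t)$ be the number of customers at server $i$, and write
$$|Q|=\sum_iQ_i,\qquad I=\sum_i\mu_i\mathbf 1\{Q_i=0\},\qquad N_b=\sum_i\mathbf 1\{Q_i>0\}.$$
The expected total delay of a policy $\pi$ is
$$D^\pi(\mu,a)=\mathbb E\int_0^\infty|Q(t)|\,dt.$$

An *online* policy may randomize and may use all past arrivals and service completions. An *informed* policy also knows $\mu$ and $a$ in advance. Neither knows future service times. Let $D^*(\mu,a)$ be the infimum of the delay over informed policies.

### 2.2 Routing with estimated rates

Given estimates $\hat\mu\in[1,K]^N$, the policy $\mathrm{SED}(\hat\mu)$ routes each customer to a server
$$J\in\arg\min_i\ (Q_i+1)/\hat\mu_i,$$
with ties broken arbitrarily. For $N=2$ this is the policy $\mathrm{SED}(r)$ of [1], with $r=\hat\mu_2/\hat\mu_1$. Equal estimates give JSQ. The estimation error is
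$$\operatorname{err}(\mu,\hat\mu)=\max_i|\mu_i/\hat\mu_i-1|.$$

### 2.3 The pooled queue

Give server $i$ a Poisson clock of rate $\mu_i$. A ring removes one customer from queue $i$ if there is one. The *pooled queue* $Z$ receives all arrivals and, when it is positive, loses one customer at every ring of any clock. Let $Z'$ be a second pooled queue with the same arrivals and an independent clock of rate $\Lambda$. We call $X=|Q|-Z$ the *lag* of the policy.

For a function $f$ of the state $(Q,Z,Z')$ we use the following notation:

- $\langle f\rangle=\mathbb E\int_0^\infty f\,dt$;
- $\mathbb S(f)$ is the expected sum of $f$ over all arrivals, evaluated just before each arrival (here $f$ may also depend on the chosen server);
- $\Delta f$ is the jump of $f$ at an arrival;
- $\mathcal Lf$ is the sum, over all clocks, of the rate times the jump of $f$ at a ring.

The state takes finitely many values. It starts at zero and returns there for good after a time with finite mean. So $\langle f\rangle$ is finite when $f(0)=0$, and Dynkin's formula gives the *balance identity*
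$$\mathbb S(\Delta f)+\langle\mathcal Lf\rangle=0. \tag{1}$$
The choices $f=|Q|$, $f=Z$ and $f=Z(Z+1)/2$ give
$$\langle N_b\rangle\le n,\qquad \Lambda\langle\mathbf 1\{Z>0\}\rangle=n,\qquad \mathbb S(Z+1)=\Lambda\langle Z\rangle. \tag{2}$$
Our benchmark is $V=\langle Z\rangle+n$, which does not depend on the policy.

**Lemma 1.** *We have $V\le(K+1)D^*$. Under every policy, $X\ge0$, and every non-decreasing $\varphi$ with $\varphi(0)=0$ satisfies*
$$\Lambda\langle\mathbf 1\{Z=0\}\varphi(|Q|)\rangle\le\langle I\varphi(|Q|)\rangle. \tag{3}$$

*Proof.* Arrivals do not change $X$. It increases by one at rate $I\mathbf 1\{Z>0\}$ and decreases by one at rate $(\Lambda-I)\mathbf 1\{Z=0\}$. Since $X=|Q|$ when $Z=0$, it stays non-negative. Hence $D^*\ge\langle Z\rangle$. Also $D^*\ge n/K$, because every service has mean at least $1/K$.

Apply (1) to $f=\sum_{k=0}^X\varphi(k)$ to obtain
$$\langle\mathbf 1\{Z=0\}(\Lambda-I)\varphi(|Q|)\rangle=\langle\mathbf 1\{Z>0\}I\varphi(X+1)\rangle.$$
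When $Z>0$ we have $X+1\le|Q|$. Adding $\langle\mathbf 1\{Z=0\}I\varphi(|Q|)\rangle$ to both sides gives (3). ∎

## 3 The cube-root law

### 3.1 Competitive ratio

An online policy receives $\hat\mu$, and may also know $K$, $n$ and $\varepsilon$. Its *competitive ratio* is
$$\rho^\pi(N,n,\varepsilon)=\sup\frac{D^\pi(\mu,a)}{D^*(\mu,a)}.$$
The supremum is over $\mu,\hat\mu\in[1,K]^N$ with $\operatorname{err}(\mu,\hat\mu)\le\varepsilon$, and over non-empty arrival sequences with at most $n$ customers.

### 3.2 Main results

**Theorem 1.** *For $N\ge2$, $n\ge N^3$ and $0\le\varepsilon\le1$,*
$$c\,(N+\varepsilon^4n)^{1/3}\le\inf_\pi\rho^\pi(N,n,\varepsilon)\le\rho^{\mathrm{SED}}(N,n,\varepsilon)\le C\,(N+\varepsilon^4n)^{1/3}.$$

The upper bound needs no relation between $n$ and $N$.

**Theorem 2.** *Let $\mu,\hat\mu\in[1,K]^N$ and $\varepsilon=\operatorname{err}(\mu,\hat\mu)$. For every sequence $a$ of $n$ arrivals,*
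$$D^{\mathrm{SED}(\hat\mu)}(\mu,a)\le C(N+\varepsilon^4n)^{1/3}\,V\le C(K+1)(N+\varepsilon^4n)^{1/3}\,D^*(\mu,a).$$

The term $N^{1/3}$ is unavoidable for each rate vector with non-vanishing variance.

**Theorem 3.** *Let $v>0$, and let $\mu\in[1,K]^N$ satisfy $N^{-1}\sum_i(\mu_i-\Lambda/N)^2\ge v$. For every online policy $\pi$, even one that knows $\mu$, there is a sequence $a$ of at most $N^3$ arrivals with*
$$D^\pi(\mu,a)\ge c(K,v)\,N^{1/3}D^*(\mu,a).$$

The first corollary gives the worst-case delay caused by the disagreement wedge of [1].

**Corollary 1.** *Fix $N$, $\mu$ and $\hat\mu$. As $n\to\infty$, the worst ratio $D^{\mathrm{SED}(\hat\mu)}/D^*$ over sequences of at most $n$ arrivals is bounded if $\hat\mu$ is proportional to $\mu$. Otherwise it is $\Theta(n^{1/3})$.*

Now suppose that, in place of estimates, the policy receives $s\ge1$ independent service times from each server before time zero. Let $\rho_s$ be the best competitive ratio over $\mu\in[1,K]^N$ and sequences of at most $n$ arrivals. The expected delay includes the randomness of the samples.

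**Corollary 2.** *For $N\ge2$ and $n\ge N^3$,*
$$c\Big(N+\frac n{s^2}\Big)^{1/3}\le\rho_s\le C\Big(N+\frac{n\log^2N}{s^2}\Big)^{1/3}.$$
*The upper bound is attained by SED with the empirical rates clipped to $[1,K]$.*

### 3.3 Discussion

**Random arrivals.** By conditioning, Theorem 2 applies to any arrival process that is independent of the service times. With exact rates, its factor does not depend on the load or the horizon.

**Learning.** The lower bounds allow arbitrary learning from service completions. Learning does not improve the worst case, because a large batch may arrive before any service has been observed. This is consistent with [1], where arrivals are Poisson. The case $\varepsilon=1$ includes having no information beyond the range $[1,K]$. The optimal ratio is then $\Theta(n^{1/3})$, and JSQ attains it.

**The benchmark.** The bound $V\le(K+1)D^*$ remains true if the informed policy may hold customers centrally or move them between servers. Theorem 2 therefore also holds against such policies. The lower bounds use only informed policies that dispatch on arrival.

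**Parameter range.** The constants depend on $K$ and are not optimized. We make no claim that is uniform over unbounded speed ratios.

## 4 The SED($\hat\mu$) policy

In this section the policy is $\mathrm{SED}(\hat\mu)$ and $\varepsilon=\operatorname{err}(\mu,\hat\mu)$. Write $u=|Q|/N$ for the average queue length. The main estimate says that SED rarely holds many customers when the pooled queue is empty.

**Proposition 1.** *We have*
$$\Lambda\big\langle\mathbf 1\{Z=0\}\min(u^3,u/\varepsilon^2)\big\rangle\le CV,$$
*where the minimum means $u^3$ if $\varepsilon=0$.*

Let
$$\tau_i=1/\hat\mu_i\in[1/K,1],\qquad w_i=\tau_iQ_i,\qquad d_{ij}=w_i-w_j-1.$$
The chosen server satisfies $w_J+\tau_J\le w_j+1$ for all $j$. This has two consequences:

- **(S1)** $d_{Jj}\le0$ for all $j$, both before and after the arrival.
- **(S2)** $d_{ij}\le d_{iJ}+1$ for all $i,j$, before the arrival.

The next lemma settles Proposition 1 when $\varepsilon$ is not small. Its proof is in Appendix A.1.

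**Lemma 2.** *For any estimates, $\langle\mathbf 1\{Z=0\}|Q|\rangle\le CV$.*

Now let $\varepsilon\le1/4$. Define
$$r(x)=\min(x^+,1/\varepsilon),\qquad\theta(x)=\int_0^xr(y)\,dy,\qquad\omega(x)=\int_0^xr(y)^2\,dy.$$
Each $g\in\{\theta,\omega\}$ is convex, non-decreasing and zero on $(-\infty,0]$. It satisfies $g(1)\le1$, $g'(1)=1$, $g(2x)\le8g(x)$ and $g'(2x)\le4g'(x)$. Hence, for all real $x,y$,
$$g(x+y)\le8\big(g(x)+g(y)\big),\qquad g'(x+y)\le4\big(g'(x)+g'(y)\big). \tag{4}$$
The definitions also give
$$(\theta')^2=\omega'\le2\theta,\qquad\varepsilon\omega\le\theta,\qquad\omega(x)\ge\tfrac13\min(x^3,x/\varepsilon^2)\quad(x\ge0). \tag{5}$$

We measure the imbalance between queues over all time, during idleness, and at arrivals:
$$M(g)=\Big\langle\frac1N\sum_{i,j}g(d_{ij})\Big\rangle,\qquad M_0(g)=\Big\langle\frac1N\sum_{i,j}g(d_{ij})\mathbf 1\{Q_j=0\}\Big\rangle,\qquad M_a(g)=\mathbb S\Big(\frac1N\sum_ig(d_{iJ})\Big).$$
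Idleness and arrivals reduce the imbalance, while service noise and estimation error create it. Lemma 3 expresses this balance. Lemma 4 bounds the imbalance in the other direction, using the pooled queue. The proofs are in Appendices A.2 and A.3.

**Lemma 3.** *Let $\varepsilon\le1/4$ and $g\in\{\theta,\omega\}$. Then*
$$M_0(g)+M_a(g)\le C\big(\varepsilon M(g)+M(g')+n\big), \tag{6}$$
$$\Lambda\langle\mathbf 1\{Z=0\}g(u)\rangle\le C\big(M_0(g)+n\big). \tag{7}$$

**Lemma 4.** *If $\varepsilon\le1/4$, then $M(\theta)\le C\big(V+M_0(\theta)+M_a(\theta)\big)$.*

*Proof of Proposition 1.* First let $\varepsilon\le1/4$. The term $\theta'(d_{ij})$ vanishes unless server $i$ is busy. By the Cauchy–Schwarz inequality, (2) and (5), we have $M(\theta')\le\sqrt{2nM(\theta)}$. Lemmas 3 and 4 then give
$$M(\theta)\le C\Big(V+\varepsilon M(\theta)+\sqrt{nM(\theta)}\Big).$$
Choose $\varepsilon_0\in(0,1/4]$, depending only on $K$, with $C\varepsilon_0\le1/2$. Since $M(\theta)$ is finite and $n\le V$, we obtain $M(\theta)\le CV$ whenever $\varepsilon\le\varepsilon_0$. By (7), (6) and (5),
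$$\Lambda\langle\mathbf 1\{Z=0\}\omega(u)\rangle\le C\big(\varepsilon M(\omega)+M(\omega')+n\big)\le C\big(M(\theta)+n\big)\le CV.$$
The last inequality in (5) proves the claim for $\varepsilon\le\varepsilon_0$. For $\varepsilon>\varepsilon_0$ it follows from Lemma 2, because $\Lambda u/\varepsilon^2\le K|Q|/\varepsilon_0^2$. ∎

## 5 Proof of the upper bound

Proposition 1 controls the lag only while the pooled queue is empty. To extend this control, we use that a fixed arrival sequence cannot keep the pooled queue both short and non-empty for long. Indeed, arrivals do not affect $Z'-Z$, which moves as a symmetric random walk while both copies are busy. The next lemma makes this precise. Its proof is in Appendix A.4.

**Lemma 5.** *For every policy and every integer $R\ge1$,*
$$\mathbb S(|Q|)\le RNn+14R\Lambda\langle Z\rangle+9\Lambda\Big\langle\mathbf 1\{Z=0,\ |Q|>RN\}\min\big(|Q|^2/R,\ n\big)\Big\rangle.$$

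*Proof of Theorem 2.* The conditional expected delay of a customer routed to $J$ is
$$\frac{Q_J+1}{\mu_J}\le K\,\frac{Q_J+1}{\hat\mu_J}\le K\,\frac{|Q|+N}{\sum_i\hat\mu_i}\le K(u+1).$$
Thus $D^{\mathrm{SED}(\hat\mu)}\le K\big(\mathbb S(|Q|)/N+n\big)$.

Take $R=\lceil(N+\varepsilon^4n)^{1/3}\rceil$, and suppose that $u>R$. Since $N\le R^3$,
$$|Q|^2/R=N^2u^2/R\le N^2u^3/R^2\le NRu^3.$$
A minimum is at most the geometric mean, and $\varepsilon^4n\le R^3$. So for $\varepsilon>0$ we also have
$$\min(|Q|^2/R,n)\le Nu\sqrt{n/R}\le NRu/\varepsilon^2.$$
By Proposition 1, the last term in Lemma 5 is at most $CNRV$. The other two terms satisfy the same bound. Hence $D^{\mathrm{SED}(\hat\mu)}\le CRV$, and Lemma 1 completes the proof. ∎

## 6 Proof of the lower bounds

Each lower bound first makes the online policy fall behind an informed policy, and then preserves the deficit. Since $D^\pi\ge D^*$, we may always assume that the claimed ratio exceeds a large constant.

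### 6.1 Preserving a deficit

Let $\delta_0=8K^2$. The informed policy will handle a nearly critical stream by JSQ, with ties broken by smallest index. The next lemma is proved in Appendix A.5.

**Lemma 6.** *Let $m\ge1$ be an integer with $Nm>\delta_0$. Under JSQ with Poisson arrivals of rate $\Lambda-\delta_0/m$, started from $q$, we have $\mathbb E|Q(t)|\le|q|+3m\Lambda$ for all $t\ge0$.*

**Lemma 7.** *Let $a$ consist of $n_0$ arrivals in $[0,t_*]$. Suppose that on $a$:*

1. *the online policy $\pi$ has $\mathbb E|Q(t_*)|\ge x\ge1$;*
2. *some informed policy has $\mathbb E|Q(t_*)|\le x_0$ and expected total delay at most $D_0$.*

*Then, for every integer $m\ge1$ with $Nm>\delta_0$, there is an extension $a'$ of $a$ with at most $n_0+Nmx$ arrivals such that*
$$\frac{D^\pi(\mu,a')}{D^*(\mu,a')}\ge c\min\Big(\frac{x^2m}{D_0},\ \frac x{x_0+Nm}\Big).$$

*Proof.* Put $\delta=\delta_0/m$ and $T=x/(2\delta)$. Append Poisson arrivals of rate $\Lambda-\delta$ on $(t_*,t_*+T]$, keeping only the first $n_1=\lceil2\Lambda T\rceil\le Nmx$ of them.

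For $t\le T$, let $A(t)$ be the untruncated number of new arrivals by time $t_*+t$. The inequality $(y-k)^+\le y^2/(4k)$, applied with $y=A(t)-\mathbb EA(t)$ and $k=n_1-\mathbb EA(t)\ge\Lambda T$, gives $\mathbb E(A(t)-n_1)^+\le1/4$. Departures are bounded by clock rings, so under $\pi$,
$$\mathbb E|Q(t_*+t)|\ge x-\delta t-\tfrac14\ge x/4.$$
The average delay of $\pi$ over the random extension is therefore at least $xT/4$.

Let the informed policy switch to JSQ after $t_*$. This does not affect the delays of earlier customers. Each new customer has conditional expected delay at most $|Q|/N+1$. By Lemma 6, the average total delay is at most $D_0+CT(x_0+Nm)$. Some realization of the extension has a ratio at least as large as the ratio of the two averages. Substituting $T=xm/(2\delta_0)$ gives the claim. ∎

### 6.2 The cost of unknown arrival times

With exact rates, the deficit is created by two batches. The online policy must split the first batch without knowing which of two times the second will arrive. The proof is in Appendix A.6.

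**Lemma 8.** *Under the assumptions of Theorem 3, there is $\gamma=\gamma(K,v)>0$ such that the following holds for $N\ge N_0(K,v)$. For every online policy, conditions 1 and 2 of Lemma 7 can be met with*
$$n_0\le CN^{5/3},\qquad x=\tfrac12\gamma N^{4/3},\qquad x_0=N,\qquad D_0=CN^{7/3}.$$

*Proof of Theorem 3.* Apply Lemma 7 with $m=1$. Both terms in the minimum are at least $c(K,v)N^{1/3}$. The number of arrivals is $O(N^{7/3})$, which is at most $N^3$ for large $N$. ∎

### 6.3 The cost of unknown rates

A policy also falls behind if it splits a large batch in the wrong proportions. The next lemma is proved in Appendix A.7.

**Lemma 9.** *Let $n\ge N^3$, $0<\eta\le1$ and $\eta^4n\ge N$. Put $R=(\eta^4n)^{1/3}$ and $B=\lfloor R^2/(2\eta^3)\rfloor$. Suppose that an online policy splits a batch of $B$ customers at time zero into random amounts $q_i$ with*
$$\mathbb E\sum_i\big(q_i-\mu_iB/\Lambda\big)^+\ge\eta B. \tag{8}$$
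*Then $D^\pi(\mu,a)\ge cR\,D^*(\mu,a)$ for some sequence $a$ of at most $n$ arrivals.*

*Proof of Theorem 1.* The upper bound is Theorem 2. For the lower bound, give $\lfloor N/2\rfloor$ servers rate $1$ and the others rate $K$, with exact estimates. Theorem 3 yields the bound $cN^{1/3}$.

Put $\xi=(1-1/K)\varepsilon$ and $\eta=\xi/5$. If $\eta^4n<N$, we are done. Otherwise take $\hat\mu_i=K$ for all $i$, and divide the servers into groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. The law of the split at time zero does not depend on the true rates. So one group, containing a fraction $p\in[1/3,2/3]$ of the servers, receives at least $pB$ customers in expectation.

Give this group rate $K(1-\xi)\ge1$ and the other group rate $K$. The first group's share of the capacity is
$$\frac{p(1-\xi)}{1-p\xi}\le p-p(1-p)\xi\le p-\eta.$$
Thus (8) holds, and Lemma 9 gives a ratio of at least $c(\eta^4n)^{1/3}$. This is at least a constant times $(N+\varepsilon^4n)^{1/3}$. ∎

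*Proof of Corollary 1.* The upper bounds follow from Theorem 2, since proportional estimates define the same policy as exact ones. Otherwise, some server $i$ has $\hat\mu_i/\sum_j\hat\mu_j-\mu_i/\Lambda=2\eta>0$.

When SED splits a batch in an empty system, $q_j/\hat\mu_j\le(q_i+1)/\hat\mu_i$ for all $j$. Hence $q_i\ge B\hat\mu_i/\sum_j\hat\mu_j-1$. So (8) holds for all large $n$, and Lemma 9 applies. ∎

*Proof of Corollary 2.* Let $\varepsilon\le K$ be the error of the clipped empirical rates. Chernoff's bound for exponential samples gives $\mathbb P(\varepsilon>y)\le2Ne^{-csy^2}$ for $0\le y\le K$. Hence $\mathbb E\varepsilon^4\le Cs^{-2}\log^2N$. Theorem 2 and Jensen's inequality give the upper bound.

The lower bound $cN^{1/3}$ follows from Theorem 3, because for fixed $\mu$ the samples are just randomization. For the other term we use Assouad's method [20]. Let $\kappa=(K+1)/2$ and $\xi=c_0/\sqrt s$, with $c_0=c_0(K)$ small. Form $\lfloor N/2\rfloor$ pairs of servers. Give each pair the rates $\kappa(1+\xi)$ and $\kappa(1-\xi)$, in an independent uniformly random order. An unpaired server has rate $\kappa$.

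Fix one pair and condition on the other orders. The two possible laws of the samples have Kullback–Leibler divergence at most $Cs\xi^2$. By Pinsker's inequality, their total variation distance is at most $1/2$ for small $c_0$. For the first server $i$ of the pair, the two possible values of $\mu_iB/\Lambda$ differ by $2\xi B/N$. Therefore
$$\mathbb E|q_i-\mu_iB/\Lambda|\ge\xi B/(2N).$$
There are at least $N/3$ pairs, and the differences $q_i-\mu_iB/\Lambda$ sum to zero. So (8) holds with $\eta=\xi/12$ for some choice of the orders. If $\eta^4n\ge N$, Lemma 9 completes the proof. Otherwise the bound $cN^{1/3}$ suffices. ∎

## 7 Related work

**Load balancing policies.** Winston [2] proved that JSQ is optimal for identical servers under Poisson arrivals, and Weber [3] allowed general arrival processes. Theorem 3 shows that this has no heterogeneous counterpart, even up to a factor independent of $N$. Guarantees for heterogeneous systems mostly concern stationary input in an asymptotic regime [6, 7, 8]. The load in Lemma 6 belongs to the non-degenerate slowdown regime, in which Gupta and Walton [9] analyze JSQ for identical servers.

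**Analysis of SED.** Foschini [4] treats the heavy-traffic limit, and Selen et al. [5] compute the stationary distribution for two servers with an integer speed ratio. We are not aware of an earlier tight guarantee for SED under arbitrary arrivals. Identity (1) is a transient form of the drift method of Eryilmaz and Srikant [10], who also compare with a pooled queue and control unused service.

**Online scheduling.** For jobs with known adversarial sizes on identical machines, logarithmic ratios for total flow time are optimal [11] and can be attained with immediate dispatch [12]. With extra speed, greedy dispatch has a constant ratio even on unrelated machines [13]. Stochastic job sizes [14] and inaccurate speeds [15] have been studied for weighted completion time. That objective does not subtract arrival times, so its guarantees do not transfer to delay.

Two ideas in our lower bounds come from earlier work. Preserving a deficit with a critical stream is standard in lower bounds for flow time, as in [11]. The informed split in Lemma 8 is the equal-fractile allocation of Eppen and Schrage [16].

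**Learning in load balancing.** The closest work is [1], which motivated our questions. Atar and Shwartz [17] route on the basis of sampled service times in a many-server limit. Choudhury et al. [18] learn the best static random routing rule, and Adler and Subramanian [19] bound Bayesian regret in countable-state models that include two parallel queues. All of these assume stationary arrivals.

## 8 Conclusion

For service rates in a fixed range, the worst-case price of routing without knowledge of future arrivals is of order $N^{1/3}$. An estimation error $\varepsilon$ raises it to $(N+\varepsilon^4n)^{1/3}$. SED attains this bound, which justifies it as a learning target in terms of delay and shows how accurate the estimates need to be. The optimal ratio remains open for unbounded speed ratios and for non-exponential service times.

## A Remaining proof details

### A.1 Proof of Lemma 2

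Let $p_i=\mu_i/\Lambda\le K/N$, $y_i=Q_i-p_iZ$ and $f=\sum_i\tau_iy_i^2$. Every jump of the vector $y$ has squared Euclidean length at most $2$.

An arrival changes $y$ by $e_J-p$. Since $w_J\le w_i+1$ for all $i$,
$$\Delta f\le2\Big(w_J-\sum_ip_iw_i\Big)+2Z\sum_i\tau_ip_i^2+2\le4+2KZ/N.$$

When $Z>0$, we have $\mathcal Ly_i=\mu_i\mathbf 1\{Q_i=0\}$, and $y_i\le0$ at idle servers. The first-order part of $\mathcal Lf$ is therefore non-positive, and $\mathcal Lf\le2\Lambda$. When $Z=0$,
$$\mathcal Lf=-\sum_{i:Q_i>0}\mu_i\tau_i(2Q_i-1)\le-|Q|/K.$$
By (1) and (2),
$$K^{-1}\langle\mathbf 1\{Z=0\}|Q|\rangle\le6n+2K^2\langle Z\rangle.\qquad∎$$

### A.2 Proof of Lemma 3

Let $G(x)=\int_0^xg$ and $f=N^{-1}\sum_{i\ne j}G(d_{ij})$. Taylor's theorem and (4) give
$$G(d+h)-G(d)\le g(d)h+C\big(g'(d)+1\big),\qquad|h|\le1.$$

**Services.** If server $i$ is idle, then $G(d_{ij})=0$ before and after any ring. If it is busy and $j\ne i$, then
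$$\mathcal Ld_{ij}=-\mu_i\tau_i+\mu_j\tau_j\mathbf 1\{Q_j>0\}\le2\varepsilon-\tfrac34\mathbf 1\{Q_j=0\}. \tag{9}$$
Summing over pairs and using (2),
$$\langle\mathcal Lf\rangle\le2\varepsilon M(g)-\tfrac34M_0(g)+CM(g')+Cn.$$

**Arrivals.** By (S1), an arrival changes only the terms $G(d_{iJ})$. Each decreases by at least $\tau_Jg(d_{iJ}-1)$. By (4), this is at least $(g(d_{iJ})/8-1)/K$. Hence
$$\mathbb S(\Delta f)\le-M_a(g)/(8K)+n.$$
Identity (1) now gives (6).

**Idle capacity.** Let $\bar w=N^{-1}\sum_iw_i$, so that $\bar w\le u\le K\bar w$. The doubling property of $g$, Jensen's inequality and (4) give
$$g(u)\le Cg(\bar w)\le\frac CN\sum_{i:Q_i>0}\big(g(w_i-1)+1\big).$$
We have $I\le K\sum_j\mathbf 1\{Q_j=0\}$, and $d_{ij}=w_i-1$ when $j$ is idle. Thus $\langle Ig(u)\rangle\le C(M_0(g)+n)$. Together with (3), this proves (7). ∎

### A.3 Proof of Lemma 4

Let $S=N^{-1}\sum_{i,j}\theta(d_{ij})$, so that $M(\theta)=\langle S\rangle$.

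**The pooled queue is busy.** Take $f=ZS/\Lambda$. We have $\theta(d+h)\le\theta(d)+r(d)h+h^2/2$ and $\varepsilon r\le1$. So (9) gives $\mathcal LS\le CN$. When $Z>0$, every ring of a server's clock lowers $Z$ by one. Hence
$$\mathcal Lf=-S\mathbf 1\{Z>0\}+\frac{(Z-1)^+}\Lambda\mathcal LS\le-S\mathbf 1\{Z>0\}+CZ.$$
At an arrival, $\Delta S\le0$ by (S1). Using (S2) and (4),
$$\Delta f=\frac{(Z+1)\Delta S+S}\Lambda\le\frac SN\le\frac8N\sum_i\big(\theta(d_{iJ})+1\big).$$
Identity (1) gives
$$\langle S\mathbf 1\{Z>0\}\rangle\le C\big(V+M_a(\theta)\big). \tag{10}$$

**Queues far above the average.** Let $\tilde d_{ij}=w_i-2w_j-1\le d_{ij}$ and $\tilde S=N^{-1}\sum_{i,j}\theta(\tilde d_{ij})$. The diagonal terms vanish. Take $f=N^{-1}\sum_{i\ne j}\Theta(\tilde d_{ij})$, where $\Theta(x)=\int_0^x\theta$.

Since $\varepsilon\le1/4$, we have $\mathcal L\tilde d_{ij}\ge\frac14-\frac32\mathbf 1\{Q_j=0\}$ for $i\ne j$. Convexity of $\Theta$ gives
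$$\langle\mathcal Lf\rangle\ge\tfrac14\langle\tilde S\rangle-\tfrac32M_0(\theta).$$
An arrival can lower only the terms $\Theta(\tilde d_{iJ})$, each by at most $2\theta(d_{iJ})$. Thus $\mathbb S(\Delta f)\ge-2M_a(\theta)$, and (1) yields
$$\langle\tilde S\rangle\le6M_0(\theta)+8M_a(\theta). \tag{11}$$

**The pooled queue is empty.** By (4) and Jensen's inequality,
$$\theta(w_i)\le C\big(\theta(w_i-2\bar w-1)+\theta(\bar w)+1\big)\le C\Big(\frac1N\sum_j\theta(\tilde d_{ij})+\theta(u)+1\Big).$$
Summing over the busy servers gives
$$S\le\sum_{i:Q_i>0}\theta(w_i)\le C\big(\tilde S+N\theta(u)+N_b\big).$$
By (11), (7) and (2),
$$\langle S\mathbf 1\{Z=0\}\rangle\le C\big(M_0(\theta)+M_a(\theta)+n\big).$$
Adding (10) completes the proof. ∎

### A.4 Proof of Lemma 5

Let $H=\lceil\sqrt{Rn}\rceil$, and define
$$Y=\min\big((X-RN)^+,H\big),\qquad Y'=(X-RN-H)^+.$$
Then $|Q|\le Z+RN+Y+Y'$. Arrivals change neither $Y$ nor $Y'$, and these variables can decrease only when $Z=0$.

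**Very large lag.** The process $Y'$ moves in unit steps and ends at zero. Its maximum is therefore at most its number of downward jumps, and
$$\mathbb S(Y')\le n\Lambda\langle\mathbf 1\{Z=0,\ |Q|>RN+H\}\rangle. \tag{12}$$

**From arrivals to time.** For $f=ZY$ we have $\Delta f=Y$ and $\mathcal Lf\ge-\Lambda Y\mathbf 1\{Z>0\}$. Hence
$$\mathbb S(Y)\le\Lambda\langle Y\mathbf 1\{Z>0\}\rangle. \tag{13}$$

**The independent copy.** Take $f=((Z'-Z)^+)^3$, which arrivals do not change. When $Z=0$, we have $\mathcal Lf\le-\Lambda Z'^2$. When $Z>0$, the drift $\mathcal Lf$ equals $6\Lambda(Z'-Z)$, $\Lambda$ or $0$, according as $Z'>Z$, $Z'=Z$ or $Z'<Z$. In each case it is at most $6\Lambda Z'$. Since $Z'$ has the same law as $Z$,
$$\langle\mathbf 1\{Z=0\}Z'^2\rangle\le6\langle Z\rangle. \tag{14}$$

Next let $W=Y+R(Z'-Z)$ and $f=(W^+)^3$. Arrivals again do not change $f$. When $Z>0$, the process $W$ increases by at least $R$ at rate $\Lambda$ and decreases by $R$ at rate at most $\Lambda$. Therefore
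$$\mathcal Lf\ge\Lambda\int_{-R}^R(R-|y|)\,6(W+y)^+\,dy\ge6\Lambda R^2W\ge6\Lambda R^2(Y-RZ).$$
When $Z=0$, we have $W=Y+RZ'\ge0$. Its jumps have size at most $R$ and total rate at most $2\Lambda$. Therefore
$$\mathcal Lf\ge-6\Lambda RW^2\ge-12\Lambda R\,(Y^2+R^2Z'^2).$$
By (1) and (14),
$$\langle Y\mathbf 1\{Z>0\}\rangle\le13R\langle Z\rangle+\frac2R\langle\mathbf 1\{Z=0\}Y^2\rangle. \tag{15}$$

**Conclusion.** Since $Rn\le H^2\le4Rn$,
$$\frac{2Y^2}R+n\mathbf 1\{|Q|>RN+H\}\le9\cdot\mathbf 1\{|Q|>RN\}\min(|Q|^2/R,n).$$
Combine this with (12), (13), (15) and $\mathbb S(Z)\le\Lambda\langle Z\rangle$. ∎

### A.5 Proof of Lemma 6

Put $\delta=\delta_0/m$, $\lambda=\Lambda-\delta>0$ and $z=\lambda/\Lambda$. Under JSQ, the drift of $\sum_iQ_i^2$ is at most $-2(1-z)\sum_i\mu_iQ_i+2\Lambda$. The process is therefore positive recurrent. We first work in stationarity, where $\mathbb EI=\delta$.

For $k\ge1$, let
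$$U_k=\sum_i(km-Q_i)^+,\qquad b_k=\sum_i\mu_i\mathbf 1\{Q_i>km\},\qquad F_k=\mathbb E[z^{U_k}I].$$
The variable $U_k$ decreases at rate $\lambda$ when it is positive, and increases at rate $\Lambda-I-b_k$. Stationarity of $z^{U_k}$ gives
$$\Lambda\,\mathbb P(U_k=0)=\mathbb E[z^{U_k}(I+b_k)].$$
Balancing the flows into and out of queue positions above $km$ gives $\lambda\mathbb P(U_k=0)=\mathbb Eb_k$. Subtracting,
$$\delta\,\mathbb P(U_k=0)+\mathbb E[(1-z^{U_k})b_k]=F_k. \tag{16}$$

If at least $N/2$ queues have length at most $km$, then $U_{k+1}\ge U_k+mN/2$, and $z^{mN/2}\le e^{-4K}\le1/4$. Otherwise $b_k\ge N/2$. In that case we use $I\le KU_k/m$ and $(1-z)Uz^U\le1-z^U$ to obtain
$$z^{U_{k+1}}I\le z^{U_k}I\le\frac{K\Lambda}{\delta_0}(1-z^{U_k})\le\tfrac14(1-z^{U_k})b_k.$$
The two cases and (16) give $F_{k+1}\le F_k/2$. Since $F_1\le\delta$, another use of (16) gives
$$\mathbb P\big(\min_iQ_i\ge km\big)\le2^{1-k}.$$
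The stationary mean delay is at most $\mathbb E[\min_iQ_i+1]\le3m$. By Little's law, $\mathbb E|Q|\le3m\Lambda$.

Finally, run two copies of JSQ with common arrivals and clocks, from states that are ordered coordinatewise. Rings preserve the order. Arrivals preserve it too: if the smaller copy selects a queue whose length agrees in both copies, then the larger copy selects the same queue. The difference between the totals cannot increase. So the copy started from $q$ exceeds the copy started empty by at most $|q|$ customers, and the latter is dominated by the stationary copy. ∎

### A.6 Proof of Lemma 8

We use the following consequence of the $L^1$ Berry–Esseen theorem [21]. If $P$ is Poisson with mean $\nu\ge1$ and $\mathcal N$ is standard normal, then for every $1$-Lipschitz function $h$,
$$\big|\mathbb Eh(P)-\mathbb Eh(\nu+\sqrt\nu\,\mathcal N)\big|\le C, \tag{17}$$
with an absolute constant. Throughout this proof, $N$ is large in terms of $K$ and $v$.

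**The first batch.** Release $B=\lceil\Lambda N^{2/3}\rceil$ customers at time zero. Put $L=B/\Lambda$ and $\sigma_i=\sqrt{\mu_iL}$. The second batch will arrive at one of the times $t_y=L+y\sqrt L$, where $y\in\{-1,1\}$.

If the first batch is split as $q$, the expected number of customers remaining just before $t_y$ is
$$\ell_y(q)=\sum_i\mathbb E(q_i-P_i)^+,\qquad P_i\sim\mathrm{Poisson}(\mu_it_y).$$
Let $\psi(x)=\mathbb E|\mathcal N+x|$. We have $x^+=(|x|+x)/2$ and $|\sqrt{\mu_it_y}-\sigma_i|\le C$. So (17) gives, uniformly in $q$,
$$\ell_y(q)=\frac12\sum_i\sigma_i\,\psi\Big(\frac{q_i-\mu_iL}{\sigma_i}-y\sqrt{\mu_i}\Big)-\frac{y\Lambda\sqrt L}2+O(N). \tag{18}$$
The function $\psi$ is even and convex. Every single split $q$ therefore satisfies
$$\ell_1(q)+\ell_{-1}(q)\ge\sum_i\sigma_i\psi(\sqrt{\mu_i})-CN. \tag{19}$$

An informed policy may let the split depend on $y$. Put $\beta=\sum_i\mu_i/\sum_i\sqrt{\mu_i}\in[1,\sqrt K]$. The numbers $\mu_it_y-y\beta\sigma_i$ are positive and sum to $B$. Round them to integers $q_i^y$ with the same sum, changing each by at most one. By (18), $\ell_y(q^y)=O(N\sqrt L)$ and
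$$\ell_1(q^1)+\ell_{-1}(q^{-1})\le\sum_i\sigma_i\psi(\beta)+CN. \tag{20}$$

We have $\sum_i\sigma_i(\sqrt{\mu_i}-\beta)=0$. Also $\psi''$ is twice the normal density, so it is bounded below on $[1,\sqrt K]$. Therefore
$$\sum_i\sigma_i\big(\psi(\sqrt{\mu_i})-\psi(\beta)\big)\ge c\sqrt L\sum_i(\sqrt{\mu_i}-\beta)^2\ge\frac{cv}{4K}N\sqrt L.$$
The random split $q$ of the online policy does not depend on $y$ or on the service clocks. Comparing (19) and (20), we find $\gamma=\gamma(K,v)>0$ and a sign $y$ such that
$$\mathbb E\ell_y(q)\ge\ell^*+\gamma N\sqrt L,\qquad\text{where }\ell^*=\ell_y(q^y). \tag{21}$$
Fix this sign.

**The second batch.** Put $h=L^{3/4}$ and $h'=\gamma\sqrt L/(2K)$. Release $B'=\lceil\Lambda h-\ell^*\rceil>0$ customers at time $t_y$, and let $t_*=t_y+h+h'$. By (21), the online policy has
$$\mathbb E|Q(t_*)|\ge\mathbb E\ell_y(q)+B'-\Lambda(h+h')\ge\tfrac12\gamma N\sqrt L\ge\tfrac12\gamma N^{4/3}.$$

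Just before $t_y$, the informed policy has the independent queue lengths $\zeta_i=(q_i^y-P_i)^+$. It uses the second batch to fill queues up to the levels $k_i=\lceil\mu_i(h+h'/2)\rceil$, as far as the batch allows, and spreads any remainder evenly. Since $\sum_ik_i\ge\Lambda h$, the remainder is at most $(\sum_i\zeta_i-\ell^*+1)^+$.

Let $P_i'$ be the number of rings of clock $i$ in $(t_y,t_*]$. Then
$$|Q(t_*)|\le\Big(\sum_i\zeta_i-\ell^*+1\Big)^++\sum_i(\zeta_i-k_i)^++\sum_i(k_i-P_i')^+.$$
We bound the three terms in expectation.

- The sum $\sum_i\zeta_i$ has mean $\ell^*$ and variance at most $\Lambda t_y$. So the first term has mean at most $1+\sqrt{\Lambda t_y}=O(N^{5/6})$.
- The event $\zeta_i>k_i$ requires a Poisson variable of mean $O(L)$ to deviate by at least $L^{3/4}/2$. Its probability is at most $e^{-c\sqrt L}$.
- The event $P_i'<k_i$ requires a Poisson variable of mean $O(L^{3/4})$ to deviate by at least $h'/4$. Its probability is at most $e^{-c\gamma^2L^{1/4}}$.

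Each summand in the last two sums is at most $CL$, so the means of those sums tend to zero. Thus $\mathbb E|Q(t_*)|\le N$ for the informed policy.

This policy sends $O(L)$ customers to each server in total. Its delay is therefore $O(NL^2)=O(N^{7/3})$, and the number of arrivals is $B+B'=O(N^{5/3})$. ∎

### A.7 Proof of Lemma 9

We may assume that $R$ exceeds a large constant. The hypotheses give $(\eta^2n)^2=(\eta^4n)\,n\ge N^4$, and hence
$$R^3\ge\eta^2N^2. \tag{22}$$
Also $R/(\eta^2N)=n^{1/3}/(N\eta^{2/3})\ge1$. So $m=\lceil R/(\eta^2N)\rceil$ satisfies
$$\delta_0<R/\eta^2\le Nm\le2R/\eta^2.$$

Release $B$ customers at time zero. Put $L=B/\Lambda$ and $t_*=(1+\eta/2)L$. By (22), $\eta^2L\ge cR^2/(\eta N)\ge c\sqrt R\ge1$.

For the online policy, Jensen's inequality and (8) give
$$\mathbb E|Q(t_*)|\ge\mathbb E\sum_i(q_i-\mu_it_*)^+\ge\eta B-\Lambda\eta L/2=\eta B/2=:x,$$
and $x\ge1$.

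The informed policy assigns at most $\mu_iL+1$ customers to server $i$. Its total delay is at most $D_0=CB^2/N$. A Poisson variable of mean $\mu_it_*$ has fourth central moment at most $CL^2$. We apply $(y-k)^+\le y^4/k^3$ with $k=\mu_i\eta L/2$, and then (22), to obtain
$$\mathbb EQ_i(t_*)\le1+\frac C{\eta^3L}\le1+\frac{CN}{R^2}\le Cm.$$
Thus Lemma 7 applies with $x_0=CNm$. It gives a ratio of at least
$$c\min\Big(\eta^2Nm,\ \frac{\eta B}{Nm}\Big),$$
which is at least a constant times $R$. The number of arrivals is at most
$$B+Nmx\le\frac{R^2}{2\eta^3}+\frac{R^3}{2\eta^4}\le\frac{R^3}{\eta^4}=n.\qquad∎$$
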